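# On the Shortest Distribution-Free Lower Confidence Band for the Optimal Welfare

Claude

*Autonomous unpublished manuscript*

**Abstract**

A lower confidence band (LCB) for the welfare of any treatment policy also covers the optimal welfare, with no margin or smoothness assumption. We determine how short a band can be if it must cover under every distribution. Length is measured on designs in which the conditional average treatment effect has $s$ derivatives in $d$ covariates and crosses zero at a cutoff. For $d\ge3$ and $s\ge\sqrt{2d/3}$, the minimax expected excess length has exact order

$$N^{-1/2}+N^{-\frac{2((d+4)s+d+1)}{(d+6)(2s+d)}}.$$

For $d\ge4$, such a band can match the efficient oracle band if and only if $s>d/2-2/(d+2)$. Every band that works by evaluating a policy needs $s>d/2$, while $s>(d+2)/4$ suffices if coverage may rely on smoothness. The optimal band adds a distribution-free lower bound on the welfare gap to the usual LCB for an estimated policy. Imposing the margin assumption and Lipschitz continuity does not improve the rate.

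**Keywords:** policy learning, optimal welfare, lower confidence band, distribution-free inference, margin assumption, minimax rate

## 1 Introduction

Inference on the optimal welfare is delicate because the optimal policy is unknown and need not be unique (Hirano and Porter, 2012; Luedtke and van der Laan, 2016). Ponomarev and Semenova (2024) stress that one-sided inference has a special advantage. The welfare of a suboptimal policy is biased in a known direction, so its LCB remains valid for the optimal welfare. They single out inference that is robust to failures of the margin assumption as an open problem.

This robustness has a cost, since the band falls short by the *welfare gap* of the policy being evaluated. If the policy is learned from $d$ continuous covariates and the treatment effect has $s$ derivatives, the gap is negligible only when $s>d/2$. This is the familiar $o(N^{-1/4})$ condition on the first stage. A bias correction can shrink the gap, but then the remaining bias has unknown sign. We ask how much of the gap can be recovered while keeping coverage under every distribution.

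We answer this question for smooth designs with a cutoff policy. First, we construct a band that covers under every distribution and, whenever $1<s<d/2$, is shorter by a power of $N$ than any band that evaluates a policy. Second, we prove a lower bound that matches its rate up to constants for $s\ge\sqrt{2d/3}$. The lower bound holds even if coverage is required only for Lipschitz designs that satisfy the margin assumption. For $d\ge4$, the two results give the exact smoothness at which distribution-free validity and efficiency become compatible (Table 1).

**Table 1: Smoothness at which an LCB can match the oracle band ($d\ge4$)**

| Requirement on the band | Condition | $d=4$ | $d=10$ |
|---|---|---|---|
| Covers the welfare of an estimated policy | $s>d/2$ (sharp) | 2 | 5 |
| Covers the optimal welfare under every distribution | $s>d/2-2/(d+2)$ (sharp) | 1.67 | 4.83 |
| Covers the optimal welfare under smooth designs only | $s>(d+2)/4$ (sufficient) | 1.5 | 3 |

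The closest existing procedures are the one-sided bands of Luedtke and van der Laan (2016) and Ji, Lei, and Spector (2023). They remain valid with a poor first stage and are efficient when its welfare gap is $o_P(N^{-1/2})$. Chen, Chen, and Gao (2025) obtain root-$N$ inference for a regular decision boundary under an $o_P(N^{-1/4})$ uniform first-stage rate. In linear and discrete models, it is known that assessing the optimal value can be easier than learning a policy (Kong, Brunskill, and Valiant, 2020; Bastani, Bastani, and Chen, 2026; Koch, Chou, Bibaut, and Kallus, 2026).

We use several classical ideas. Donoho (1988) showed that one-sided inference can be possible when two-sided inference is not. Requiring coverage on a large class and short length on a small one follows Cai and Low (2004). Quadratic corrections go back to Bickel and Ritov (1988), and Robins and van der Vaart (2006) used U-statistics to certify the fit of a pilot estimator. Our lower bound compares two mixtures, as in Lepski, Nemirovski, and Spokoiny (1999), and uses oscillating ridge functions, as in Candès (1999). The new ingredients are a quadratic lower bound on the welfare gap that requires no smoothness (Lemma A.2) and the least-favorable designs that match it.

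Section 2 defines the problem and the band, Section 3 presents the results, and Section 4 concludes. The main proofs are in Appendix A. Appendix B derives the first and last rows of Table 1, which serve as benchmarks.

## 2 Setup

### 2.1 Assumptions

We observe $N$ independent copies of $(D,X,Y)$, where $D$ is a binary treatment, $X\in\mathcal X=[0,1]^d$, and $Y=Y(D)$. Write $m_j(x)=\mathbb E[Y(j)\mid X=x]$, and let $\tau=m_1-m_0$ be the conditional average treatment effect (CATE). The policy that treats the set $G\subset\mathcal X$ has welfare

$$W_G=\mathbb E[Y(0)]+\mu(G),\qquad \mu(G)=\mathbb E[\tau(X)1\{X\in G\}].$$

Welfare is maximized by $G^*=\{\tau\ge0\}$, and our target is $W_{G^*}$.

**Assumption 2.1** (Experiment). *The potential outcomes lie in $[-1,1]$ and are independent of $D$ given $X$. The propensity score $\pi(x)=P(D=1\mid X=x)$ is known and lies in $[\kappa,1-\kappa]$, where $\kappa>0$.*

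Let $\mathcal P$ contain all distributions that satisfy Assumption 2.1. Covariates may be discrete, the CATE may be discontinuous, and the optimal policy may be non-unique. The variable $\Gamma=DY/\pi(X)-(1-D)Y/(1-\pi(X))$ is bounded and satisfies $\mu(G)=\mathbb E[\Gamma1\{X\in G\}]$.

The next assumption describes the designs on which length is measured. Write $x=(v,z)$ with $z$ scalar, and fix $L\ge2$. The Hölder ball of order $s$ consists of functions whose derivatives of order less than $s$ are bounded by $L$, and whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

**Assumption 2.2** (Smooth cutoff design). *(1) $X$ has a density $p\ge1/L$, and $p,m_0,m_1$ belong to the Hölder ball of order $s$. (2) There is a cutoff $c^*:[0,1]^{d-1}\to[1/4,3/4]$ such that*

$$\tau(v,z)\,\mathrm{sign}(z-c^*(v))\ge|z-c^*(v)|/L\quad\text{for all }(v,z).$$

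Let $\mathcal P_s\subset\mathcal P$ denote this class. Each member has a unique optimal policy and satisfies the margin assumption $P(|\tau(X)|<t)\le2L^2t$. In particular, $\mathcal P_1$ consists of Lipschitz designs that satisfy the margin assumption uniformly.

Fix $\alpha\in(0,1/2)$. A band is *distribution-free* if $P(LCB\le W_{G^*})\ge1-\alpha$ for every $P\in\mathcal P$. Its worst-case expected *excess length* is

$$EL_s(LCB)=\sup_{P\in\mathcal P_s}\mathbb E_P(W_{G^*}-LCB)_+.$$

The doubly robust score of a policy $G$ is

$$\psi_G=\Big(m_1(X)+\frac{D(Y-m_1(X))}{\pi(X)}\Big)1_G(X)+\Big(m_0(X)+\frac{(1-D)(Y-m_0(X))}{1-\pi(X)}\Big)1_{G^c}(X).$$

With $\sigma_{G^*}^2=\mathrm{Var}(\psi_{G^*})$, the efficient oracle band is

$$LCB^*=\frac1N\sum_{i=1}^N\psi_{G^*,i}-z_{1-\alpha}\frac{\sigma_{G^*}}{\sqrt N}.$$

A band is *oracle-equivalent* if it equals $LCB^*+o_P(N^{-1/2})$ uniformly over $\mathcal P_s$.

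### 2.2 Estimators and Lower Confidence Bands

Define three exponents:

$$r_0=\frac{2s}{2s+d},\qquad r_1=\frac{2((d+4)s+d+1)}{(d+6)(2s+d)},\qquad r_2=\frac{2s(6s+d-2)}{(4s+d)(2s+d)}.$$

The first is the rate at which a policy can be learned, the second is the optimal rate for a band, and the third reflects a cubic remainder. The construction takes

$$d\ge3,\qquad 1<s\le d/2,\qquad r\in[r_0,r_1],\qquad r<r_2.\tag{1}$$

In this range of $s$, both $r_1$ and $r_2$ exceed $r_0$.

Split the sample into parts $I_1,I_2,I_3$ of sizes $n,n,N-2n$. If $r\le1/2$, take $n=\lfloor N/3\rfloor$ and $\beta=\alpha/4$. If $r>1/2$, take $n=\lfloor N/\log N\rfloor$ and $\beta=1/\log N$. Set

$$h=\lceil n^{1/(2s+d)}\rceil^{-1},\quad \epsilon=h^s,\quad \rho=\epsilon/h,\quad u=2^{-J}\epsilon\asymp n^{-r/2},\quad b=u^{1/s},$$

where $J\ge0$ is an integer. Let $T$ be the smallest multiple of $\epsilon$ that is at least $(nb^d)^{-1/2}\log^2n$.

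**The pilot policy.** On $\mathcal P_s$ the signed measure $\mu$ has density $g=\tau p$. Fix $\Lambda$ so large that, on $\mathcal P_s$,

$$p\le\Lambda/2,\qquad|\nabla g|\le\Lambda/2,\qquad|g(v,z)|\ge2|z-c^*(v)|/\Lambda.$$

Let $K_h(x,x')$ be the smooth higher-order kernel defined in Section A.1, and put

$$\hat g(x)=\frac1n\sum_{i\in I_1}\Gamma_iK_h(x,X_i),\qquad\widehat G=\{\hat g\ge0\},\qquad \mathrm{Gap}=W_{G^*}-W_{\widehat G}.$$

We call the pilot *regular* if $|\nabla\hat g|\le\Lambda$, $|\nabla^2\hat g|\le1/h$, and each $\hat g(v,\cdot)$ has exactly one zero $\hat c(v)$, with

$$\hat c(v)\in[1/8,7/8],\qquad a(v):=\partial_z\hat g(v,\hat c(v))\ge1/\Lambda.$$

**A quadratic bound on the gap.** For a regular pilot, we use the volume-preserving coordinates $(v,t)$, where $t=\hat c(v)-z$. Then $\widehat G=\{t\le0\}$.

For $l=0,\dots,J$, partition $[0,1]^{d-1}$ into $k_l=(2^l/h)^{d-1}$ equal cubes. Partition $(-T,T]$ into right-closed intervals of length $w_l=2^{-l}\epsilon$. The products of these sets are the *boxes* of level $l$. For $(v,t)$ in a level-$l$ box $B$, define

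$$\Delta_l(v,t)=\frac{\mu(B)-\int_B\hat g}{|B|},\qquad\bar\Delta_l(v)=\frac1{2T}\int_{-T}^T\Delta_l(v,t)\,dt,\qquad R_l=\Delta_l-\bar\Delta_l.$$

A Newton step would move the cutoff by

$$f(v)=\frac1{a(v)}\int K_b\big((v,\hat c(v)),x'\big)\,\mu(dx').$$

Let $\|\cdot\|$ be the Lebesgue $L_2$ norm and $\omega(t)=(1+|t|/\epsilon)^{-1}$. With $\lambda_l=(1+J-l)^2$, define

$$Q=\int\frac{\bar\Delta_J^2}{2a}\,dv,\qquad \mathcal E=1+\frac{\|f\|^2}{\epsilon^2}+\frac{\|\nabla f\|^2}{\rho^2},$$

$$S=u^2\mathcal E+\|\bar\Delta_J-af\|^2+\sum_{l=0}^J\frac{\lambda_lw_l}{u^2}\|\omega^{1/2}R_l\|^2.\tag{2}$$

The term $Q$ is the second-order approximation to the gap. The penalty $S$ measures the departures from smoothness that could make $Q$ too optimistic.

**Estimation.** List the weighted functions whose squared norms appear above, so that

$$(\epsilon/u)^2Q=\|F_1(\mu)\|^2,\qquad S-u^2=\|F_2(\mu)\|^2.$$

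The map $F=(F_1,F_2)$ is affine in $\mu$ and takes values in a Hilbert space. To obtain unbiased estimators $\widehat Q$ and $\widehat S$, replace $\|F_j(\mu)\|^2$ by the average of $\langle F_j(\Gamma_i\delta_{X_i}),F_j(\Gamma_{i'}\delta_{X_{i'}})\rangle$ over pairs $i\ne i'$ in $I_2$. Here $\delta_x$ is the point mass at $x$.

Put $\varphi(x)=F(\delta_x)-F(0)$, and let $\hat\vartheta$ be the average of $\Gamma_i^2\Gamma_{i'}^2\langle\varphi(X_i),\varphi(X_{i'})\rangle^2$ over the same pairs. Let $\hat f$ be the sample analog of $f$ on $I_2$. We run four checks:

- (C1) The pilot is regular.
- (C2) No cell of the grid $b\mathbb Z^d$ contains more than $\Lambda nb^d$ of the points $X_i$, $i\in I_2$.
- (C3) $\|\hat f\|_\infty\le T/2$.
- (C4) $\hat\vartheta\le C_2n^2u^4$.

If any check fails, set $\widehat{\mathrm{Gap}}=0$. Otherwise, set

$$\widehat{\mathrm{Gap}}=\big(\widehat Q-(C_0+1)\widehat S-C_1u^2/\beta\big)_+.$$

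The constants $C_0,C_1,C_2$ are chosen in Appendix A and do not depend on $P$.

Finally, estimate $m_0$ and $m_1$ on $I_1$ by averages over cubes of side about $n^{-1/(d+2)}$, using zero for empty cells. Let $\widehat W$ and $\hat\sigma$ be the mean and standard deviation over $I_3$ of the resulting estimated score for $\widehat G$. The proposed band is

$$LCB^{DF}=\widehat W-\frac{z_{1-\alpha+2\beta}\,\hat\sigma+N^{-1/10}}{\sqrt{N-2n}}+\widehat{\mathrm{Gap}}.\tag{3}$$

## 3 Theoretical Results

### 3.1 Recovering the Welfare Gap

The first theorem shows that smoothness can be used to shorten a band without being relied on for coverage.

**Theorem 1** (Distribution-free band). *Suppose (1) holds. There are constants $C$ and $N_0$, not depending on $P$, such that the following hold for $N\ge N_0$.*

1. *For every $P\in\mathcal P$,*
$$P(\widehat{\mathrm{Gap}}\le\mathrm{Gap})\ge1-\beta\quad\text{and}\quad P(LCB^{DF}\le W_{G^*})\ge1-\alpha.$$
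2. *$EL_s(LCB^{DF})\le C(N^{-1/2}+N^{-r})$.*
3. *If $r>1/2$, then $LCB^{DF}$ is oracle-equivalent.*

Call a band *policy-based* if it covers the welfare of some data-dependent, possibly randomized, policy. Examples are sample-split bands, online one-step bands, and simultaneous bands such as the least-favorable band of Ponomarev and Semenova (2024). By Proposition B.1, any such band has excess length at least of order $N^{-r_0}$. Since (1) allows $r>r_0$, the band (3) is polynomially shorter than all of them whenever $1<s<d/2$.

The proof rests on the inequality $\mathrm{Gap}\ge Q-C_0S$. It is obtained by evaluating an infeasible cutoff policy that depends on $\mu$. This policy cannot be learned, but the region between its cutoff and $\hat c$ consists of few boxes at each level. We can therefore bound its welfare without knowing which boxes they are.

### 3.2 Optimality under the Margin Assumption

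Define
$$s^*=\frac d2-\frac2{d+2}.$$
Then $r_1-1/2$ has the same sign as $s-s^*$. The second theorem shows that the exponent $r_1$ cannot be improved, even under a much weaker coverage requirement.

**Theorem 2** (Lower bound). *Let $d\ge3$ and $1<s\le s^*$. For any sequence of bands, let $\alpha_N=\sup_{P\in\mathcal P_1}P(LCB>W_{G^*})$.*

1. *If $\limsup\alpha_N\le\alpha$, then $EL_s(LCB)\ge cN^{-r_1}$ for all large $N$, where $c>0$ does not depend on the band. Moreover, the band is not oracle-equivalent.*
2. *If $EL_s(LCB)=o(N^{-r_1})$, then $\alpha_N\to1$.*

To see where $r_1$ comes from, shrink $|\tau|$ by order $u$ in a strip of width $u$ around the optimal cutoff. The optimal policy is unchanged, the optimal welfare falls by order $u^2$, and the perturbation has squared $L_2$ norm of order $u^3$. On each of $h^{-(d-1)}$ patches, the data locate the cutoff only to within $\epsilon$ and its slope only to within $\epsilon/h$. This leaves about $(\epsilon/u)^d$ nearly orthogonal placements of the strip on each patch. A chi-squared test over all placements detects the perturbation only if

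$$Nu^3\gtrsim\big(h^{-(d-1)}(\epsilon/u)^d\big)^{1/2}.$$

Equality gives $u^2\asymp N^{-r_1}$.

**Corollary 1** (Exact rate and threshold).

1. *If $d\ge3$ and $s\ge\sqrt{2d/3}$, then the infimum of $EL_s$ over distribution-free bands has exact order $N^{-1/2}+N^{-r_1}$.*
2. *If $d\ge4$ and $s>1$, then a distribution-free, oracle-equivalent band exists if and only if $s>s^*$.*

*Both statements remain true if coverage is required only on $\mathcal P_1$.*

### 3.3 Implications and Open Questions

**Remark 1** (The cost of robustness). Corollary 1 gives the same answer for $\mathcal P$ and $\mathcal P_1$. A researcher who does not trust smoothness beyond Lipschitz continuity therefore loses nothing in rate by also guarding against ties and failures of the margin assumption.

**Remark 2** (Efficient estimation and robust inference). Suppose $d\ge4$ and $(d+2)/4<s<s^*$. By Proposition B.2, the optimal welfare has an efficient root-$N$ estimator on $\mathcal P_s$. By Theorem 2(2), every band with root-$N$ excess length has worst-case coverage tending to zero on $\mathcal P_1$. The obstacle in Theorem 2 is thus distinct from the difficulty of estimation.

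**Remark 3** (What the band certifies). The band (3) certifies that a policy with the reported welfare exists. It need not cover the welfare of $\widehat G$. It is suited to questions such as whether a larger experiment is worthwhile.

**Remark 4** (Limitations). Our upper and lower bounds need not match when $s<\sqrt{2d/3}$. For $d=3$, they place the efficiency threshold between $1.1$ and $1.31$. The length guarantee uses a smooth covariate density and a boundary that is a graph. The constants in (3) have not been optimized, and we make no claim about small samples.

## 4 Conclusion

Evaluating a suboptimal policy gives a valid LCB, but with many covariates this approach does not attain the best rate. Most of the welfare gap can be certified without assumptions on the treatment effect, leaving a remainder of order $N^{-r_1}$. For $d\ge4$, distribution-free validity is compatible with oracle efficiency exactly when $s>d/2-2/(d+2)$.

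## A Proofs

Constants $c,C,\iota>0$ may change between lines. They depend only on $(d,s,r,L,\kappa,\alpha)$ and on fixed auxiliary functions, never on $P$ or on the pilot. All statements are for large enough sample sizes. Sections A.1 and A.2 prove Theorem 1, Section A.3 proves Theorem 2, and Section A.4 proves Corollary 1.

### A.1 Auxiliary statements

**Tuning parameters.** We use four relations:

$$M:=\frac{k_J\epsilon}{u^3}\le Cn^2u^4,\qquad T\epsilon\rho\le n^{-\iota}u^2,\qquad T\ge\max\{\epsilon\log^2n,\ \epsilon^{3/2}u^{-1/2}\},\qquad u\le\frac u\rho\le b\le h.\tag{A.1}$$

Since $n\asymp\epsilon^{-2}h^{-d}$, the first is equivalent to $h^{d+1}\epsilon^{d+4}\le Cu^{d+6}$, that is, to $r\le r_1$. The second follows from
$$\frac12-\frac{dr}{4s}+\frac{2s-1}{2s+d}>r,$$
which is equivalent to $r<r_2$. The third follows from $(nb^d)^{-1}\ge\epsilon^2(\epsilon/u)^{d/s}$. The fourth follows from $u=b^s$ and $u\le\epsilon$.

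The second relation also gives $T\le h$. Hence the slab $|t|\le T$ lies in $\mathcal X$, and $nb^d\ge h^{-2}$.

**The kernel.** Let $K$ be smooth and supported in $[0,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Let $\chi_0$ be smooth, equal to one on $[0,1/3]$ and to zero on $[2/3,1]$. Define

$$K_b(x,x')=\prod_{j=1}^d\frac1b\Big[\chi_0(x_j)K\Big(\frac{x_j'-x_j}b\Big)+(1-\chi_0(x_j))K\Big(\frac{x_j-x_j'}b\Big)\Big].$$

This kernel reproduces polynomials of degree $\lceil s\rceil$ on $\mathcal X$, and $|\nabla_x^jK_b|\le Cb^{-d-j}1\{|x-x'|_\infty\le b\}$. On $\mathcal P_s$, Taylor's theorem therefore gives

$$\|\nabla^j(K_bg-g)\|_\infty\le Cb^{s-j}\quad(j=0,1),\qquad\|\nabla^2K_bg\|_\infty\le Cb^{\min(s,2)-2}.\tag{A.2}$$

Suppose every cell of $b\mathbb Z^d$ has probability at most $2\Lambda b^d$. Bernstein's inequality and a union bound over a polynomially fine grid show that, with probability at least $1-n^{-2}$,

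$$\Big\|\nabla^j\Big(\frac1n\sum_i\Gamma_iK_b(\cdot,X_i)-K_b\mu\Big)\Big\|_\infty\le Cb^{-j}\sqrt{\frac{\log n}{nb^d}},\qquad j=0,1,2.\tag{A.3}$$

The same statements hold with $h$ in place of $b$. For a regular pilot, the implicit function theorem gives

$$|\nabla\hat c|\le C,\qquad 1/\Lambda\le a\le\Lambda,\qquad|\nabla a|\le C/h.\tag{A.4}$$

We write $E_l$ for averaging over the level-$l$ cubes in $v$. These cubes have side $w_l/\rho$, so the Poincaré inequality gives

$$\|\phi-E_l\phi\|\le C(w_l/\rho)\|\nabla\phi\|.\tag{A.5}$$

**Lemma A.1** (The pilot). *Let $s>1$ and $P\in\mathcal P_s$, and put $\Delta=g-\hat g$. There is an event $\mathcal A$, determined by $I_1$ and of probability at least $1-n^{-2}$, on which the pilot is regular, $|\Delta|\le\epsilon\log n$, and $|\nabla\Delta|\le\rho\log n$. Define*
$$\Delta^0(v)=g(v,\hat c(v)),\qquad \mathcal E_0=1+\|\Delta^0\|^2/\epsilon^2+\|\nabla\Delta^0\|^2/\rho^2.$$
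*Then $\mathbb E[1_{\mathcal A}\mathcal E_0]\le C$, and on $\mathcal A$,*

$$\mathrm{Gap}=\int\frac{(\Delta^0)^2}{2a}\,dv+O(\epsilon^2\rho\log^3n).\tag{A.6}$$

*Proof.* **Step 1.** Let $\mathcal A$ be the event (A.3) at bandwidth $h$. Together with (A.2), it gives the bounds on $\Delta$ and on the derivatives of $\hat g$. The function $\hat g(v,\cdot)$ has the sign of $z-c^*(v)$ outside a $C\epsilon\log n$ neighborhood of $c^*(v)$. Inside that neighborhood, $\partial_z\hat g\ge1/\Lambda$, because $\partial_zg(v,c^*(v))\ge2/\Lambda$ and $\nabla g$ is Hölder continuous. Hence the pilot is regular and $|\hat c-c^*|\le C\epsilon\log n\le h$.

**Step 2.** Let $\phi$ be $\hat g-K_hg$ (case $j=0$) or one of its first partial derivatives (case $j=1$). For each $v$,

$$\sup_{|z-c^*(v)|\le h}\phi^2\le C\int_{|z-c^*(v)|\le h}\big(h^{-1}\phi^2+h(\partial_z\phi)^2\big)\,dz.$$

The right side has expectation at most $Ch^{-2j}/(nh^d)\le C\epsilon^2h^{-2j}$. Since $\Delta^0$ is the restriction of $\Delta$ to the graph of $\hat c$, (A.2) and (A.4) now give $\mathbb E[1_{\mathcal A}\mathcal E_0]\le C$.

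**Step 3.** In the coordinates $(v,t)$, the gap equals $\int\max_y\int_0^yg\,dt\,dv$, and the maximum is attained at $y=\hat c-c^*$. For $|y|\le C\epsilon\log n$,

$$\int_0^yg\,dt=y\Delta^0-ay^2/2+O(\epsilon^2\rho\log^3n).$$

The maximizer $\Delta^0/a$ of the quadratic also lies in this range. This proves (A.6). ∎

**Lemma A.2** (Lower bound on the welfare gap). *There is a constant $C_0$ such that, for every $P\in\mathcal P$ and every regular pilot with $\|f\|_\infty\le T$,*
$$\mathrm{Gap}\ge Q-C_0S.$$

*Proof.* **Step 1 (A sequence of cutoffs).** Let $f_{-1}=0$ and $f_l=w_l\lfloor E_lf/w_l\rfloor$. Since $T$ is a multiple of $w_l$, we have $|f_l|\le T$. By (A.5), for $0\le l\le J$,

$$\|f-f_l\|+\|f_l-f_{l-1}\|\le Cw_l\sqrt{\mathcal E},\qquad\|f_l\|\le C\epsilon\sqrt{\mathcal E}.\tag{A.7}$$

Define $H_l(v,t)=1\{t\le f_l(v)\}-1\{t\le f_{l-1}(v)\}$. It vanishes outside the slab, is constant on level-$l$ boxes, and satisfies $\int H_l\,dt=f_l-f_{l-1}$. Since $\bar\Delta_l=E_l\bar\Delta_J$,

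$$\int H_l\,d\mu=\int H_l\hat g+\int(f_l-f_{l-1})\bar\Delta_J\,dv+\int H_lR_l.$$

The sum of the left side over $l$ is $W_G-W_{\widehat G}$ for the policy $G=\{t\le f_J(v)\}$. Hence

$$\mathrm{Gap}\ge\int\Big(\int_0^{f_J}\hat g\,dt+f_J\bar\Delta_J\Big)dv+\sum_{l=0}^J\int H_lR_l.\tag{A.8}$$

**Step 2 (Main term).** Regularity gives $|\hat g+at|\le t^2/h$. The integrand of the first term in (A.8) is therefore at least

$$f_J\bar\Delta_J-\frac{af_J^2}2-\frac{Tf_J^2}h=\frac{\bar\Delta_J^2}{2a}-\frac{(\bar\Delta_J-af_J)^2}{2a}-\frac{Tf_J^2}h.$$

The first term on the right integrates to $Q$. By (A.7) and $w_J=u$, the second integrates to at most $C(\|\bar\Delta_J-af\|^2+u^2\mathcal E)$. By (A.7) and (A.1), the third integrates to at most $CT\epsilon\rho\,\mathcal E\le Cu^2\mathcal E$.

**Step 3 (Remainder).** On the support of $H_l$ we have $|t|\le|f_l|+|f_{l-1}|$. Cauchy–Schwarz and (A.7) give

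$$\int\frac{H_l^2}\omega\le\int|f_l-f_{l-1}|\Big(1+\frac{|f_l|+|f_{l-1}|}\epsilon\Big)dv\le Cw_l\mathcal E.$$

Consequently,

$$\Big|\int H_lR_l\Big|\le C\sqrt{w_l\mathcal E}\,\|\omega^{1/2}R_l\|\le C\Big(\frac{u^2\mathcal E}{\lambda_l}+\frac{\lambda_lw_l}{u^2}\|\omega^{1/2}R_l\|^2\Big).$$

Since $\sum_l1/\lambda_l\le2$, the sum over $l$ is at most $CS$. ∎

**Lemma A.3** (Tightness on smooth designs). *For $P\in\mathcal P_s$, on the event $\mathcal A$,*
$$S+|\mathrm{Gap}-Q|\le Cu^2\mathcal E_0,\qquad\|f\|_\infty\le T/4.$$

*Proof.* **Step 1.** Put $\eta=T\rho\log n$. By (A.1), $\epsilon\eta\log^3n\le u^2$, and in particular $\eta\le u$. On the slab, $|\Delta-\Delta^0|\le\eta$. Hence $|\bar\Delta_l-E_l\Delta^0|\le\eta$ and $|R_l|\le2\eta$.

We have $\int_{-T}^T\omega\le C\epsilon\log n$, $\lambda_l\le C\log^2n$, and $\sum_lw_l\le2\epsilon$. The last term of (2) is therefore at most $C\epsilon^2\eta^2u^{-2}\log^3n\le Cu^2$.

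**Step 2.** The function $af-\Delta^0$ is the restriction of $K_bg-g$ to the graph of $\hat c$. By (A.2), it is bounded by $Cu$, and its gradient is bounded by $Cb^{s-1}\le C\rho$. With (A.4), this gives $\mathcal E\le C\mathcal E_0$ and $\|f\|_\infty\le C\epsilon\log n\le T/4$.

By (A.5), the function $e=\Delta^0-E_J\Delta^0$ satisfies $\|e\|\le Cu\sqrt{\mathcal E_0}$. Thus $\|\bar\Delta_J-af\|\le Cu\sqrt{\mathcal E_0}$, and $S\le Cu^2\mathcal E_0$.

**Step 3.** Replacing $\bar\Delta_J$ by $E_J\Delta^0$ changes $Q$ by at most $C\eta\epsilon\log n\le Cu^2$. Since $E_Je=0$,

$$\int\frac{(\Delta^0)^2-(E_J\Delta^0)^2}{2a}=\int\frac{e^2}{2a}+\int e\,(E_J\Delta^0)\Big(\frac1a-E_J\frac1a\Big).$$

By (A.4), the last factor is at most $Cu/\epsilon$ in absolute value. Both terms are thus $O(u^2\mathcal E_0)$. The remainder in (A.6) is $O(u^2)$ by (A.1). ∎

**Lemma A.4** (Size of the kernel). *For every regular pilot,*

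$$\sup_x\|\varphi(x)\|^2\le Cn^2u^4,\qquad\iint\langle\varphi(x),\varphi(x')\rangle^2\,dx\,dx'\le Cn^2u^4.$$

*Proof.* Let $A$ be the linear part of $F$, acting on $L_2(\mathcal X)$. Then $\langle\varphi(x),\varphi(x')\rangle$ is the kernel of $A^*A$. By (A.1), it suffices to bound its diagonal by $CM$ and its Hilbert–Schmidt norm by $C\sqrt M$.

The operator $A^*A$ is a sum over the components of $F$. The Hilbert–Schmidt norm is monotone on positive operators, and $(A_1+A_2)^*(A_1+A_2)\preceq2A_1^*A_1+2A_2^*A_2$. Since $a$ and $1/a$ are bounded, $u/\epsilon\le1$, and $u/\rho\le b$, it is enough to consider the linear parts of three maps.

**(a) The map $(\epsilon/u)\bar\Delta_J$.** Its kernel equals $(\epsilon/u)^2k_J/(4T^2)$ when $x$ and $x'$ lie in the slab over the same level-$J$ cube, and is zero otherwise. The diagonal is at most $k_J/u^2\le M$. The squared Hilbert–Schmidt norm is $(\epsilon/u)^4k_J/(4T^2)\le M$, because $T^2\ge\epsilon^3/u$.

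**(b) The map $(f,b\nabla f)$.** For $\mu=\delta_x$, both functions are bounded by $Cb^{-d}$ and vanish unless $|(v,\hat c(v))-x|_\infty\le b$. The kernel is therefore bounded by $Cb^{-d-1}$ and supported on a set of measure at most $Cb^{d+1}$. Its diagonal and its squared Hilbert–Schmidt norm are both at most $Cb^{-d-1}$. This is at most $Ck_J/u^2\le CM$, since $k_J=(\rho/u)^{d-1}$ and $b\ge u/\rho\ge u$.

**(c) The maps $(\lambda_lw_l)^{1/2}u^{-1}\omega^{1/2}R_l$.** Let $\Pi_l$ denote averaging over level-$l$ boxes, which have volume $w_l/k_l$. The linear part of $R_l$ is $\Pi_lO$, where $O$ is the orthogonal projection that restricts to the slab and removes the mean over $t$. The diagonal is at most $\lambda_lk_l/u^2$, and these bounds sum to at most $CM$.

The nonzero eigenvalues of $\Pi_l\omega\Pi_l$ are the box averages of $\omega$. Hence

$$\|\Pi_l\omega\Pi_l\|_{HS}^2\le\frac{k_l}{w_l}\int\omega^2\,dt\le\frac{2k_l\epsilon}{w_l}.$$

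The level-$l$ kernel thus has Hilbert–Schmidt norm at most

$$\lambda_l(2k_lw_l\epsilon)^{1/2}u^{-2}=\sqrt{2M}\,\lambda_l\,2^{-(J-l)(d-2)/2}.$$

Since $d\ge3$, the sum over $l$ is at most $C\sqrt M$. ∎

**Lemma A.5** (U-statistics). *Let $\xi_1,\dots,\xi_n$ be i.i.d. bounded elements of a separable Hilbert space, and let $\vartheta=\mathbb E\langle\xi_1,\xi_2\rangle^2$. Fix a vector $x$ and an orthogonal projection $O$. The average of $\langle O(\xi_i+x),O(\xi_{i'}+x)\rangle$ over $i\ne i'$ has mean $q=\|O(\mathbb E\xi_1+x)\|^2$ and variance at most*
$$4q\sqrt\vartheta/n+4\vartheta/n^2.$$

*Proof.* Let $\Sigma$ be the covariance operator of $O\xi_1$. The Hoeffding decomposition bounds the variance by $4q\|\Sigma\|_{op}/n+2\|\Sigma\|_{HS}^2/(n(n-1))$. Moreover, $\|\Sigma\|_{op}\le\|\Sigma\|_{HS}\le\|\mathbb E[\xi_1\otimes\xi_1]\|_{HS}=\sqrt\vartheta$. ∎

### A.2 Proof of Theorem 1

**Step 1 (Variances).** Condition on $I_1$ and suppose the pilot is regular. Let $\xi_i=\Gamma_i\varphi(X_i)$, $\vartheta=\mathbb E\langle\xi_1,\xi_2\rangle^2$, and $\vartheta_0=C_2n^2u^4$. By Lemma A.4, we can choose $C_2$ so that $\vartheta\le\vartheta_0/2$ whenever $X$ has a density bounded by $\Lambda$.

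For any $P\in\mathcal P$, Lemma A.4 also gives $\mathbb E\langle\xi_1,\xi_2\rangle^4\le C\vartheta_0^2\vartheta$. Applying Lemma A.5 to $\xi_i\otimes\xi_i$ yields

$$\mathrm{Var}(\hat\vartheta)\le C\vartheta_0\vartheta^{3/2}/n+C\vartheta_0^2\vartheta/n^2\le Cu^2\max(\vartheta,\vartheta_0)^2.\tag{A.9}$$

Now suppose $\vartheta\le2\vartheta_0$. We have $S\ge u^2$ and
$$Q\le C(\|\bar\Delta_J-af\|^2+\|f\|^2)\le C(\epsilon/u)^2S.$$
Lemma A.5 then gives $\mathrm{Var}(\widehat S)\le Cu^2S$ and $\mathrm{Var}(\widehat Q)\le Cu^2(u/\epsilon)^2Q+Cu^4\le Cu^2S$. We choose $C_1$ so that $U=\widehat Q-(C_0+1)\widehat S$ satisfies

$$\mathrm{Var}(U)\le4C_1u^2S.\tag{A.10}$$

**Step 2 (Coverage of the gap).** Fix $P\in\mathcal P$ and condition on $I_1$. Since $\mathrm{Gap}\ge0$, the event $\widehat{\mathrm{Gap}}>\mathrm{Gap}$ requires all four checks to pass. We may therefore assume that the pilot is regular. There are four cases.

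- If some grid cell has probability above $2\Lambda b^d$, then (C2) passes with probability at most $\exp(-cnb^d)$.
- Otherwise, if $\|f\|_\infty>T$, then (C3) passes with probability at most $n^{-2}$, since (A.3) implies $\|\hat f-f\|_\infty\le T/4$.
- Otherwise, if $\vartheta>2\vartheta_0$, then (C4) passes with probability at most $Cu^2$, by (A.9).
- In the remaining case, Lemma A.2 gives $\mathbb EU\le\mathrm{Gap}-S$. An error then requires
$$U-\mathbb EU>S+C_1u^2/\beta\ge(4C_1u^2S/\beta)^{1/2}.$$
By (A.10) and Chebyshev's inequality, this has probability at most $\beta$.

For large $N$, the bound in each case is at most $\beta$.

**Step 3 (Coverage of the welfare).** Given $I_1$, the estimated scores on $I_3$ are i.i.d. and bounded. Their mean is $W_{\widehat G}$ because $\pi$ is known. Let $\sigma^2$ be their variance.

By Chebyshev's inequality, $|\hat\sigma-\sigma|\le|\hat\sigma^2-\sigma^2|^{1/2}\le N^{-1/8}$ outside an event of probability $CN^{-1/2}$. When this bound holds, the numerator in (3) is at least $z_{1-\alpha+2\beta}\,\sigma+N^{-1/8}$. Apply the Berry–Esseen theorem if $\sigma\ge N^{-1/4}$, and Chebyshev's inequality otherwise. In both cases,

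$$P(LCB^{DF}-\widehat{\mathrm{Gap}}>W_{\widehat G})\le\alpha-2\beta+CN^{-1/4}\le\alpha-\beta.$$

Together with Step 2, this proves part 1.

**Step 4 (Length).** Let $P\in\mathcal P_s$. On $\mathcal A$, all checks pass with conditional probability at least $1-Cu^2$. For (C2) this follows from Chernoff's bound, for (C3) from Lemma A.3 and (A.3), and for (C4) from (A.9). When the checks pass,

$$\mathrm{Gap}-\widehat{\mathrm{Gap}}\le|\mathrm{Gap}-Q|+(C_0+1)S+|U-\mathbb E[U\mid I_1]|+C_1u^2/\beta.$$

In all cases the left side is at most 2. Lemmas A.1 and A.3 and the bound (A.10) give

$$\mathbb E(\mathrm{Gap}-\widehat{\mathrm{Gap}})_+\le Cu^2/\beta.\tag{A.11}$$

The other terms of (3) differ from $W_{\widehat G}$ by $O(N^{-1/2})$ in $L_1$. With our choices of $n$ and $\beta$, this proves part 2.

**Step 5 (Efficiency).** Let $r>1/2$. Then $\beta\to0$ and $u^2/\beta=o(N^{-1/2})$. Step 2 and (A.11) give $\widehat{\mathrm{Gap}}=\mathrm{Gap}+o_P(N^{-1/2})$.

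The cell averages are uniformly $L_2$-consistent for the Lipschitz functions $m_0$ and $m_1$, and $|\hat c-c^*|\le h$ on $\mathcal A$. The estimated score therefore converges to $\psi_{G^*}$ in $L_2(P)$. By Chebyshev's inequality conditional on $I_1$,

$$\widehat W-W_{\widehat G}=\frac1{N-2n}\sum_{i\in I_3}(\psi_{G^*,i}-W_{G^*})+o_P(N^{-1/2}),\qquad\hat\sigma=\sigma_{G^*}+o_P(1).$$

Since $n/N\to0$, the average over $I_3$ can be replaced by the full-sample average. All bounds are uniform over $\mathcal P_s$, which proves part 3. ∎

### A.3 Proof of Theorem 2

**Step 1 (The class of DGPs).** In this proof, set

$$h=\lceil N^{1/(2s+d)}\rceil^{-1},\qquad\epsilon=c_1h^s,\qquad u=N^{-r_1/2},\qquad t=z-1/2,$$

where $c_1>0$ is a small constant. Then $u^2\ge N^{-1/2}$, $u^{d+6}\asymp h^{d+1}\epsilon^{d+4}$, and $u/\epsilon$ tends to zero at a polynomial rate.

Divide the slab $|t|\le h/2$ into $k=h^{-(d-1)}$ cubes $\mathcal C_j$ with centers $(v_j,1/2)$. On $\mathcal C_j$, write $y=(v-v_j)/h$. Fix an odd integer $q>d$ so large that $k(u/\epsilon)^{2q}\to0$. Choose three smooth functions:

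- $\zeta$ is supported in $(-1/2,1/2)^d$ and equals one on $[-1/4,1/4]^d$.
- $\chi\ge0$ is supported in $[-1/4,1/4]^{d-1}$ and has integral one.
- $\gamma_0$ is even, is supported in $[-1,1]$, and has $\gamma_0^{(q-1)}(0)=-1$.

Then $\gamma=\gamma_0^{(q)}$ is odd and $\int_0^1\gamma=1$. For $\theta=(\theta_0,\theta_1)\in\mathbb R\times\mathbb R^{d-1}$, let $\ell_\theta(y)=\theta_0+\theta_1\cdot y$. Define

$$A_\theta=\epsilon\,\ell_\theta(y)\,\zeta(y,t/h),\qquad e_\theta=c_2u\,\chi(y)\,\gamma\Big(\frac{t+\epsilon\ell_\theta(y)}u\Big).$$

Here $c_2\in(0,1]$ is small, and the constants $c,C$ below do not depend on it.

Draw $\theta^{(1)},\dots,\theta^{(k)}$ independently from a smooth symmetric density supported in $[-1,1]^d$. Let $X$ be uniform. Let $Y(0),Y(1)\in\{-1,1\}$ be independent given $X$, with $m_0=-t$ everywhere and $m_1=0$ outside the slab. On $\mathcal C_j$, set

$$m_1=A_{\theta^{(j)}}\ \text{ under }P_\theta,\qquad m_1=A_{\theta^{(j)}}-e_{\theta^{(j)}}\ \text{ under }\widetilde P_\theta.$$

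For small $c_1$, we have $P_\theta\in\mathcal P_s$. Since $|\nabla A_\theta|\to0$ and $|\nabla e_\theta|\le Cc_2$, both designs have $\partial_z\tau\ge1/2$, and $\widetilde P_\theta\in\mathcal P_1$. Let $\mathbb P$ and $\widetilde{\mathbb P}$ denote the two mixtures over $\theta$.

**Step 2 (Separation of welfare).** On the support of $e_\theta$, the CATE of $P_\theta$ is $\tau=t+\epsilon\ell_\theta$. Since $\gamma(0)=0$, we have $|e_\theta|\le Cc_2|\tau|$. The two designs therefore have the same optimal policy, and

$$W_{G^*}(P_\theta)-W_{G^*}(\widetilde P_\theta)=\sum_j\int_{\mathcal C_j}e_{\theta^{(j)}}1\{\tau>0\}=c_2u^2.\tag{A.12}$$

Each cube contributes to $W_{G^*}(P_\theta)$ an independent term whose range is at most $C\epsilon h^d$. The prior variance of $W_{G^*}(P_\theta)$ is thus at most $Ck\epsilon^2h^{2d}\le Ch/N=o(u^4)$.

**Step 3 (Near orthogonality).** Norms and inner products now refer to the uniform probability on one cube, or on its powers. Let $\theta$ and $\theta'$ be independent draws. A change of variables gives

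$$\langle e_\theta,e_{\theta'}\rangle=\frac{c_2^2u^3}h\,H\Big(\frac{\epsilon(\theta-\theta')}u\Big),\qquad H(\xi)=\iint\chi(y)^2\gamma(x+\ell_\xi(y))\gamma(x)\,dx\,dy.$$

The function $H$ vanishes unless $|\xi_0|\le C(1+|\xi_1|)$. Integrating by parts $q$ times in $y$, in the direction of $\xi_1$, gives $|H(\xi)|\le C(1+|\xi_1|)^{-q}$. Hence $H\in L_2(\mathbb R^d)$. Since $\theta-\theta'$ has a bounded density,

$$\mathbb E\langle e_\theta,e_{\theta'}\rangle^2\le Cc_2^4u^6h^{-2}(u/\epsilon)^d.\tag{A.13}$$

**Step 4 (Moments).** We claim that, for every $i\ge1$,

$$\big\|\mathbb E[(A_\theta-e_\theta)^{\otimes i}-A_\theta^{\otimes i}]\big\|^2\le(C\epsilon)^{2i}\,\Xi,\qquad\Xi=(u/\epsilon)^{2q}+c_2^4u^{d+6}h^{-2}\epsilon^{-d-4}.\tag{A.14}$$

Expand the difference into $2^i-1$ tensor products, each containing $e_\theta$ at least once. The functions $A_\theta$, $\partial_{\theta_0}A_\theta$ and $e_\theta$ are all bounded by $C\epsilon$.

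Suppose $e_\theta$ appears $j\ge2$ times. The expectation of that product has squared norm

$$\mathbb E\big[\langle e_\theta,e_{\theta'}\rangle^j\langle A_\theta,A_{\theta'}\rangle^{i-j}\big]\le(C\epsilon)^{2i-4}\,\mathbb E\langle e_\theta,e_{\theta'}\rangle^2,$$

and (A.13) applies.

Suppose $e_\theta$ appears once. Write

$$e_\theta=c_2u\,\chi(y)\,(u/\epsilon)^q\,\partial_{\theta_0}^q\Big[\gamma_0\Big(\frac{t+\epsilon\ell_\theta(y)}u\Big)\Big]$$

and integrate by parts $q$ times in $\theta_0$. The derivatives fall on the prior density and on $i-1$ factors that are linear in $\theta$. The expectation is therefore bounded pointwise by $Ci^q\,u\,(u/\epsilon)^q(C\epsilon)^{i-1}$.

The triangle inequality now gives (A.14), after absorbing $2^i$ and $i^q$ into $C^i$.

**Step 5 (Distance between the mixtures).** The observed data can be generated from $(X_i,Y_i(1))_{i\le N}$ by a randomization common to all our designs. It therefore suffices to compare the laws of these pairs.

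Condition on which observations fall in which cube. This allocation has the same law under both mixtures. Given the allocation, different cubes are independent, and observations outside the slab have the same law under both.

Consider a cube with $N_j$ observations. Let $\mathbb E_0$ refer to uniform covariates and independent fair signs. Relative to this measure, the density under $\mathbb P$ is

$$\mathcal L=\mathbb E_\theta\prod_i\big(1+Y_i(1)A_\theta(X_i)\big).$$

The density $\widetilde{\mathcal L}$ under $\widetilde{\mathbb P}$ has $A_\theta-e_\theta$ in place of $A_\theta$. Jensen's inequality, the bound $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and $\mathbb E_\theta A_\theta=0$ imply $\mathcal L\ge\exp(-CN_j\epsilon^2)$. Products of signs over distinct index sets are orthogonal under $\mathbb E_0$. Hence (A.14) gives

$$\mathbb E_0\frac{(\widetilde{\mathcal L}-\mathcal L)^2}{\mathcal L}\le\exp(CN_j\epsilon^2)\sum_{i\ge1}\binom{N_j}i(C\epsilon)^{2i}\,\Xi\le\exp(CN_j\epsilon^2)\,\Xi.$$

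The count $N_j$ is binomial with parameters $(N,h^d)$, and $Nh^d\epsilon^2\le C$. So $\mathbb E\exp(CN_j\epsilon^2)\le C$. The Kullback–Leibler divergence is additive over independent cubes and is bounded by the chi-squared divergence. For the laws of the data, we conclude that

$$KL(\widetilde{\mathbb P},\mathbb P)\le Ck\,\Xi\le Cc_2^4+o(1).$$

By Pinsker's inequality, their total variation distance is at most $Cc_2^2+o(1)$.

**Step 6 (Conclusion).** Let $\bar W$ be the prior mean of $W_{G^*}(P_\theta)$. By Step 2,
$$\widetilde{\mathbb P}(LCB>\bar W-c_2u^2/2)\le\alpha_N+o(1).$$
Transferring this event to $\mathbb P$ and using Step 2 again gives

$$\mathbb P\big(W_{G^*}-LCB<c_2u^2/4\big)\le\alpha_N+Cc_2^2+o(1).\tag{A.15}$$

If $\limsup\alpha_N\le\alpha$, choose $c_2$ so that $\alpha+Cc_2^2<1$. Then $EL_s(LCB)\ge cu^2=cN^{-r_1}$.

Suppose such a band were oracle-equivalent. On the designs $P_\theta$, the scores are bounded and $\sigma_{G^*}$ is bounded away from zero. Since $u^2\ge N^{-1/2}$, the central limit theorem would make the left side of (A.15) at least $\alpha+c\,c_2-o(1)$. For small $c_2$ this contradicts (A.15), which proves part 1.

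If $EL_s(LCB)=o(u^2)$, the left side of (A.15) tends to one by Markov's inequality. Letting $c_2\downarrow0$ proves part 2. ∎

### A.4 Proof of Corollary 1

**Upper bounds.** The inequality $r_1<r_2$ is equivalent to

$$(2d+20)s^2-(4d+16)s-d(d+1)>0.$$

At $s=\sqrt{2d/3}$ it reduces to $d^3-22d^2+601d-1536>0$. This cubic is increasing and is positive at $d=3$. The quadratic in $s$ has only one positive root, so $r_1<r_2$ for all $s\ge\sqrt{2d/3}$.

For $\sqrt{2d/3}\le s\le d/2$, apply Theorem 1 with $r=r_1$. For $s>d/2$, apply it at smoothness $d/2$, where $r_1>1/2$; this class contains $\mathcal P_s$ once $L$ is enlarged. For $d\ge4$ we have $s^*>\sqrt{2d/3}$, so every $s>s^*$ is covered.

**Lower bounds.** For $s\le s^*$, use Theorem 2. It remains to prove the bound $cN^{-1/2}$. Take uniform $X$ and outcomes in $\{-1,1\}$, with $m_0=1/2-z$ and $m_1=0$. Compare this design with the one in which both means are lowered by $c/\sqrt N$. Both belong to $\mathcal P_s\cap\mathcal P_1$, their optimal welfares differ by $c/\sqrt N$, and the laws of the data are within $Cc$ in total variation. Coverage under the second design forces excess length at least $c/\sqrt N$ under the first, with probability at least $1-\alpha-Cc$. ∎

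## B Auxiliary Theoretical Statements

The two benchmarks below follow from standard arguments and are included for completeness.

### B.1 Policy-Based Bands

The rate $N^{-r_0}$ is the plug-in classification rate of Audibert and Tsybakov (2007) with margin exponent one.

**Proposition B.1.** *Let $d\ge2$ and $s>1$. Suppose that, for some data-dependent randomized policy $\widehat G$,*
$$\limsup_N\sup_{P\in\mathcal P_s}P(LCB>W_{\widehat G})\le\alpha.$$
*Then $EL_s(LCB)\ge cN^{-r_0}$ for large $N$. If $s\le d/2$, the band is not oracle-equivalent.*

*Proof.* Use the designs $P_\theta$ of Section A.3 with $\theta^{(j)}=(\pm1,0)$ and independent fair signs. On the part of $\mathcal C_j$ where $|y|_\infty\le1/4$ and $|t|\le\epsilon/2$, the CATE has the $j$th sign and magnitude at least $\epsilon/2$. Let $\eta_j\in[0,1]$ be the fraction of this part that $\widehat G$ assigns wrongly. Then $W_{G^*}-W_{\widehat G}\ge c\epsilon^2k^{-1}\sum_j\eta_j$.

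Given the data and $\widehat G$, the $\eta_j$ are independent. Each has mean at least $q_j$, the smaller of the two posterior probabilities of the $j$th sign. Given the allocation of observations to cubes, the $q_j$ are independent. Each has mean at least $\exp(-CN_j\epsilon^2)/4$, because the Bayes error of a two-point test is at least $\exp(-KL)/4$.

With probability tending to one, $\sum_jN_j\le2Nh$, so at least half of the cubes have $N_j\le4Nh^d$. Two applications of Chebyshev's inequality give $\sum_j\eta_j\ge ck$ with probability tending to one. Under the prior, therefore,

$$P(W_{G^*}-LCB<cN^{-r_0})\le\alpha+o(1).$$

Both claims follow as in Step 6 of Section A.3. ∎

Conversely, Lemma A.1 gives $\mathbb E[\mathrm{Gap}]\le Cn^{-r_0}$. For $s>d/2$, take $n=\lfloor N/\log N\rfloor$ and $\beta=1/\log N$, and drop the correction from (3). By Steps 3 and 5 of Section A.2, the resulting band is policy-based and oracle-equivalent.

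### B.2 Bands That Rely on Smoothness

**Proposition B.2.** *If $d\ge2$ and $s>(d+2)/4$, there is an estimator equal to $N^{-1}\sum_i\psi_{G^*,i}+o_P(N^{-1/2})$ uniformly over $\mathcal P_s$. Its Wald band is oracle-equivalent.*

*Proof.* Take $n=\lfloor N/\log N\rfloor$ and $b=n^{-\nu}$, where $1/(4s)<\nu<1/(d+2)$. Work on the event $\mathcal A$, and define

$$A_1g(v)=K_bg(v,\hat c(v)),\qquad A_2g(v)=\int K(x)\,g(v,\hat c(v)+b^2x)\,dx.$$

Then $A_1g=\Delta^0+O(b^s)$ and $A_2g=\Delta^0+O(b^{2s})$. By (A.6),

$$\langle g,Hg\rangle:=\int\frac{2(A_1g)(A_2g)-(A_1g)^2}{2a}\,dv=\mathrm{Gap}+O(b^{2s}+\epsilon^2\rho\log^3n),$$

where $H$ is the symmetric operator of this quadratic form. The remainder is $O(n^{-1/2-\iota})$, because $\nu>1/(4s)$ and $s>(d+2)/4$.

We have $\|A_1\|_{HS}^2\le Cb^{-d}$ and $\|A_1\|_{op}+\|A_2\|_{op}\le C/b$. Hence $\|H\|_{HS}^2\le Cb^{-d-2}$ and $\|Hg\|\le C(\epsilon\log n+b^s)/b$. The U-statistic on $I_2$ with kernel $\Gamma_i\Gamma_{i'}H(X_i,X_{i'})$ is unbiased for $\langle g,Hg\rangle$. Its variance is at most

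$$C\big(\|Hg\|^2/n+\|H\|_{HS}^2/n^2\big)=O(n^{-1-\iota}),$$

where we used $\nu<1/(d+2)<s/(2s+d)$. Add this statistic to $\widehat W$ when the pilot is regular, and argue as in Step 5 of Section A.2. ∎
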